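\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L^2}
\newcommand{\err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\trace}{\operatorname{tr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The worst-case loss of accuracy in $\mathcal H_2$-optimal\\ model order reduction for stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much accuracy can be lost by minimizing the stochastic $\mathcal H_2$-bound of Redmann and Freitag instead of the expected absolute output error that it controls. We study single-input single-output systems with multiplicative noise that have uniformly bounded coefficients and are uniformly exponentially stable in $p$th mean, $p>2$. If some model of order $r$ has worst-case error $\eps$, then an $\mathcal H_2$-optimal model of order $\ell r$, $\ell\in\mathbb N$, has error $O(\eps^\theta)$ for every
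\[
\theta<\theta_\ell=\frac{\ell(p-2)}{\ell(2p-2)+p},
\]
uniformly in all dimensions. For every $\theta>\theta_\ell$, we construct a family of such systems, driven by two Wiener processes, for which this fails. The sharp exponent is thus below $1/3$ at equal order and below $1/2$ for every $\ell$, whereas it is $1$ without noise. We also prove a sharp converse of the error bound for stable models that satisfy the first order optimality conditions. It shows that all such models can miss the best error by a power.
\end{abstract}

\section{Introduction}

Our subject is the approximation of a linear stochastic system $\Sigma$,
\begin{equation}\label{sys}
dx(t)=[Ax(t)+Bu(t)]dt+\sum_{i=1}^{m_2}N_ix(t-)dM_i(t),\quad x(0)=0,\qquad y(t)=Cx(t),
\end{equation}
with state $x(t)\in\R^n$, scalar input $u$ and scalar output $y$. The noise $M$ is a centered square integrable L\'evy process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. After a linear change of the noise variables, its covariance matrix is the identity. Inputs are adapted and are measured by $\|u\|_{L^2_T}^2=\E\int_0^T|u(s)|^2ds$.

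A reduced order model (ROM) $\hat\Sigma$ of order $r$ is a system of the same form, driven by the same $M$ and $u$, with state in $\R^r$. Its data carry a hat. Its worst-case output error is
\[
\err(\hat\Sigma):=\sup_{T>0}\ \sup_{\|u\|_{L^2_T}\le1}\E|y(T)-\hat y(T)|.
\]
Let $\Phi$ be the fundamental solution of \eqref{sys} and $H=C\Phi B$ the impulse response. Throughout, \emph{stable} means mean square asymptotically stable. For stable systems, Redmann and Freitag \cite[Proposition 2.3]{RF} proved
\begin{equation}\label{bound}
\err(\hat\Sigma)\le\|H-\hat H\|_{\LL}:=\Big(\E\int_0^\infty|H(t)-\hat H(t)|^2dt\Big)^{1/2},
\end{equation}
extending a bound from \cite{BR}. They derived first order optimality conditions for the right hand side and adapted the iterative rational Krylov algorithm (IRKA) \cite{GAB,BB} to them. Since \eqref{bound} has no factor that is exponential in the control energy, they expected it to be much tighter than its bilinear counterpart \cite{Red}. Without noise, \eqref{bound} is an equality \cite{Wil}, so that $\mathcal H_2$-optimal models also minimize the output error.

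Further upper bounds are known for infinite-dimensional and for unstable stochastic systems \cite{BH,BHRR,RJ}. We are not aware of a result that compares the minimizers of such a bound with the best possible ROM. The closest negative result is \cite[Example I.3]{BDC}, which rules out an $\mathcal H_\infty$-bound for balanced truncation by a multiple of the truncated Hankel singular values. It concerns another norm and requires $\|A\|\to\infty$. For matrices, the truncated singular value decomposition is known to be a poor approximation in the entrywise $\ell_1$-norm in the worst case, see \cite{SWZ}. The effect studied here is related, and we quantify it independently of all dimensions.

To this end, we compare
\[
\eps_r:=\inf\{\err(\hat\Sigma):\hat\Sigma\text{ of order}\le r\},\qquad
d_r:=\inf\{\|H-\hat H\|_{\LL}:\hat\Sigma\text{ stable, of order}\le r\}.
\]
The first infimum includes unstable models, and $\eps_r\le d_r$ by \eqref{bound}. We assume that $A,B,C$ are bounded and that $\Phi$ decays exponentially in $p$th mean for some $2<p<\infty$, with a common constant $L$ (Assumption \ref{ass}). For an oversampling factor $\ell\in\mathbb N$, the relevant exponents are
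\[
q:=\frac p{p-2},\qquad \theta_\ell:=\frac1{1+q(1+1/\ell)},\qquad\theta_\infty:=\frac1{1+q}.
\]
As $p\to\infty$, the numbers $\theta_1,\theta_2,\theta_3,\ldots$ increase to $\frac13,\frac25,\frac37,\ldots$, and $\theta_\infty$ increases to $\frac12$.

In Section \ref{sec:upper}, we prove $d_{\ell r}\le c\,\eps_r^\theta$ for all $\theta<\theta_\ell$, with $c$ independent of $n$ and $r$. We also show that every stable ROM satisfying the optimality conditions of \cite{RF} obeys $\|H-\hat H\|_{\LL}\le c\,\err(\hat\Sigma)^{\theta_\infty}$.

Section \ref{sec:lower} shows that both exponents are sharp, already for Wiener noise: every larger exponent fails for some fixed $L$. In the main example, the actual output error of the $\LL$-optimal ROM is large, and not only its bound. In particular, for suitable $L$ and arbitrarily small $\eps$, there are systems with a stable ROM of error at most $\eps$ whose $\LL$-optimal ROMs of the same order have error above $\eps^{1/3}$. On these systems, every stable ROM of that order to which modified bilinear IRKA can converge has error above $\eps^{2/3}$, whatever the initial guess.

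\section{Error bounds for systems with multiplicative noise}\label{sec:upper}

\subsection{Fundamental solutions and moment stability}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|Y\|_\nu=(\E\|Y\|^\nu)^{1/\nu}$, and $\langle\cdot,\cdot\rangle$ for the inner product of $\LL$. Let $\Phi(t,s)$ be the fundamental solution started at time $s$, so that $\Phi(t)=\Phi(t,0)$. It is independent of $\mathcal F_s$ and distributed as $\Phi(t-s)$. Moreover,
\[
\Phi(t)=\Phi(t,s)\Phi(s),\qquad\E\Phi(t)=e^{At},\qquad y(t)=\int_0^tH(t,s)u(s)ds,
\]
where $H(t,s)=C\Phi(t,s)B$. These standard facts hold jointly for $\Sigma$ and $\hat\Sigma$, because the two together form a block diagonal system.

\begin{assumption}\label{ass}
For given $p\in(2,\infty)$ and $L\ge1$, we have $\|A\|,\|B\|,\|C\|\le L$ and $\|\Phi(t)\|_p\le Le^{-t}$ for all $t\ge0$.
\end{assumption}

The decay rate only fixes the unit of time. The assumption is never imposed on a ROM. In this section, $c$ denotes constants that depend only on $p$, $L$, $\ell$ and the exponent in the respective statement.

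The Gramians $P=\E\int_0^\infty\Phi BB^T\Phi^Tdt$ and $Q=\E\int_0^\infty\Phi^TC^TC\Phi\,dt$ have trace at most $L^4$ and solve
\begin{equation}\label{lyap}
AP+PA^T+\sum_iN_iPN_i^T=-BB^T,\qquad A^TQ+QA+\sum_iN_i^TQN_i=-C^TC.
\end{equation}
The Hankel singular values $\sigma_1\ge\sigma_2\ge\ldots$ are the square roots of the eigenvalues of $PQ$. We set $\tau_r:=(\sum_{j>r}\sigma_j^2)^{1/2}$. This tail controls the optimal $\LL$-error.

\begin{lem}\label{lem:trunc}
Under Assumption \ref{ass}, $d_r\le c\,\tau_r^\vartheta$ for every $\vartheta\in(0,1)$ and all $r\ge1$.
\end{lem}
\begin{proof}
See Appendix \ref{app:trunc}.
\end{proof}

The proof uses balanced truncation, whose $\LL$-error was studied in \cite{BR}. The lemma is a continuous-time counterpart of known truncation bounds for matrix product states \cite{VC} and weighted automata \cite[Section 7]{BPP}.

\subsection{Hankel singular values and the output error}

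It remains to bound the tail by $\eps_r$. The difficulty is that $\eps_r$ only controls first moments. The next lemma passes from first to second moments and is the source of the exponent $\theta_\ell$. We identify kernels with their integral operators and write $\sigma_j(\cdot)$ for singular values.

\begin{lem}\label{lem:kernel}
Let $\mu$ be a probability measure, let $\xi,\eta\in L^p(\mu;\R^n)$ have norm at most one, and let $\hat\xi,\hat\eta$ be measurable and $\R^r$-valued. Set $\Gamma(z',z)=\eta(z')^T\xi(z)$ and $\hat\Gamma(z',z)=\hat\eta(z')^T\hat\xi(z)$. If $\|\Gamma-\hat\Gamma\|_{L^1(\mu\otimes\mu)}\le\eps$, then the operator $\Gamma$ on $L^2(\mu)$ satisfies
\[
\Big(\sum_{j>\ell r}\sigma_j(\Gamma)^2\Big)^{1/2}\le c\,\eps^{\theta_\ell}.
\]
\end{lem}
\begin{proof}
We may assume $\eps>0$. The vectors $v$ with $v^T\hat\xi\in L^1$ form a subspace, which contains $\hat\eta(z')$ for almost all $z'$. Projecting $\hat\xi$ onto it makes $\hat\xi$ integrable without changing $\hat\Gamma$. Hence $\hat\Gamma:L^\infty\to L^1$ has rank at most $r$.

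Write $\Gamma=OR$ with $Rf=\int\xi f\,d\mu$ and $Ov=\eta^Tv$. Both factors have Hilbert--Schmidt norm at most one. Fix $m\in\mathbb N$. For $t\in(0,1)$, let
\[
\xi_t:=\xi\,1_{\{\|\xi\|\le t^{-2/(p-2)}\}},
\]
and define $R_t$ like $R$, with $\xi_t$ in place of $\xi$. The $p$th moment bound gives $\|R-R_t\|_{HS}\le t$. Let $\Pi_t$ be the orthogonal projection onto the span of the right singular functions $f_i$ of $R_t$ with singular values $s_i>t/\sqrt m$. We have $f_i=s_i^{-1}v_i^T\xi_t$ with orthonormal $v_i\in\R^n$. Consequently,
\begin{equation}\label{proj}
\sum_if_i(z)^2\le m\,t^{-2q},\qquad\sigma_m\big(R(I-\Pi_t)\big)\le\frac{2t}{\sqrt m}.
\end{equation}
With $\Pi_1:=0$, this also holds for $t=1$. In the same way, $\eta$ yields functions $f_i'$ and projections $\Pi_t'$ with $\sigma_m((I-\Pi_t')O)\le2t/\sqrt m$. Weyl's inequality for products now gives
\begin{equation}\label{outer}
\sigma_{2m-1}\big((I-\Pi'_s)\Gamma(I-\Pi_t)\big)\le4st/m,\qquad s,t\in(0,1].
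\end{equation}
The functions $f_i,f_i'$ are bounded, so $\Pi_s'(\Gamma-\hat\Gamma)\Pi_t$ is well defined. Its matrix is the integral of $(\Gamma-\hat\Gamma)(z',z)$ against the rank one matrix $(f_i'(z')f_j(z))_{i,j}$. By \eqref{proj}, its nuclear norm is at most $\eps m(st)^{-q}$. Therefore,
\begin{equation}\label{inner}
\sigma_m\big(\Pi_s'(\Gamma-\hat\Gamma)\Pi_t\big)\le\eps(st)^{-q}.
\end{equation}

For $\lambda\in(0,1)$ and $i=1,\ldots,\ell$, set $\Delta_i=\Pi_{\lambda^i}-\Pi_{\lambda^{i-1}}$ and $\Lambda_i=\Pi'_{\lambda^{\ell+1-i}}$. Then
\[
\Gamma=\sum_{i=1}^\ell\Lambda_i\hat\Gamma\Delta_i+\sum_{i=1}^\ell\Lambda_i(\Gamma-\hat\Gamma)\Delta_i+\sum_{i=1}^\ell(I-\Lambda_i)\Gamma\Delta_i+\Gamma(I-\Pi_{\lambda^\ell}).
\]
The first sum has rank at most $\ell r$. The second splits into $2\ell$ operators as in \eqref{inner}, each with $st\ge\lambda^{\ell+1}$. Since $\Delta_i=(I-\Pi_{\lambda^{i-1}})-(I-\Pi_{\lambda^i})$, the remaining terms split into $2\ell+1$ operators as in \eqref{outer}, each with $st\le\lambda^\ell$. Weyl's inequality for sums yields
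\[
\sigma_{\ell r+1+8\ell(m-1)}(\Gamma)\le2\ell\,\eps\lambda^{-(\ell+1)q}+4(2\ell+1)\lambda^\ell/m.
\]
If $m\eps<1$, we choose $\lambda^\ell=(m\eps)^{\theta_\ell}$ and obtain
\[
\sigma_{\ell r+1+8\ell(m-1)}(\Gamma)\le14\ell\,\eps^{\theta_\ell}m^{\theta_\ell-1}.
\]
For $m\eps\ge1$, the same estimate follows from $\sigma_{2m-1}(\Gamma)\le1/m$. Finally, $\sum_mm^{2\theta_\ell-2}$ converges because $\theta_\ell<1/2$.
\end{proof}

We apply the lemma to the Hankel operator of \eqref{sys}, cf.\ \cite{BH}. The result is a lower bound for the output error of every ROM.

\begin{prop}\label{prop:hankel}
Under Assumption \ref{ass}, $\tau_{\ell r}\le c\,\eps_r^\theta$ for every $\theta\in(0,\theta_\ell)$ and all $r\ge1$.
\end{prop}
\begin{proof}
Since $\tau_0\le L^4$, it suffices to consider a ROM of order at most $r$ with $\err(\hat\Sigma)\le\eps$, where $0<\eps<1$. Fix $k\in\mathbb N$ with $(1-\frac1{2k})\theta_\ell\ge\theta$. Choose a polynomial $\chi$ with $\int_0^1\chi(s)ds=1$ and $\int_0^1s^j\chi(s)ds=0$ for $0<j<k$. With $h=\eps^{1/k}$, we use the input $u(s)=h^{-1}\chi(1-s/h)1_{[0,h]}(s)$, whose norm is at most $ch^{-1/2}$. By Taylor's formula,
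\[
b:=\E x(h)=\int_0^1\chi(s)e^{Ahs}B\,ds\quad\text{satisfies}\quad\|b-B\|\le ch^k=c\eps.
\]
Let $\hat b=\E\hat x(h)$. We condition $y(h+t)-\hat y(h+t)$ on the noise increments after time $h$. Jensen's inequality then shows
\begin{equation}\label{impulse}
\E|C\Phi(t)b-\hat C\hat\Phi(t)\hat b|\le c\,\eps^{1-1/(2k)},\qquad t\ge0.
\end{equation}

On $(0,\infty)\times\Omega$, we take $\mu=e^{-s}ds\otimes\mathbb P$ and
\[
\xi=e^{s/2}\Phi(s)b,\quad\eta=e^{s/2}\Phi(s)^TC^T,\quad\hat\xi=e^{s/2}\hat\Phi(s)\hat b,\quad\hat\eta=e^{s/2}\hat\Phi(s)^T\hat C^T.
\]
The $L^p(\mu)$-norms of $\xi$ and $\eta$ are at most $c$. The product of independent copies of $\Phi(t)$ and $\Phi(s)$ is distributed as $\Phi(t+s)$, jointly for both systems. Hence, by \eqref{impulse},
\[
\|\Gamma-\hat\Gamma\|_{L^1(\mu\otimes\mu)}\le c\,\eps^{1-1/(2k)}\int_0^\infty\!\!\int_0^\infty e^{-(s+t)/2}ds\,dt.
\]
By Lemma \ref{lem:kernel}, $\Gamma$ is within Hilbert--Schmidt distance $c\eps^\theta$ of an operator of rank at most $\ell r$. Replacing $b$ by $B$ changes $\Gamma$ by at most $c\eps$ in this norm. Afterwards, $RR^*=P$ and $O^*O=Q$, so the singular values are the $\sigma_j$. This proves $\tau_{\ell r}\le c\eps^\theta$.
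\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption \ref{ass} hold, let $\ell\in\mathbb N$ and $0<\theta<\theta_\ell$. There is a constant $c=c(p,L,\ell,\theta)$ such that
\[
d_{\ell r}\le c\,\eps_r^\theta\qquad\text{for all }r\ge1.
\]
In particular, every ROM attaining $d_{\ell r}$ has $\err(\hat\Sigma)\le c\,\eps_r^\theta$.
\end{thm}
\begin{proof}
Write $\theta=\vartheta\theta'$ with $\vartheta<1$ and $\theta'<\theta_\ell$. Then combine Lemma \ref{lem:trunc}, Proposition \ref{prop:hankel} and \eqref{bound}.
\end{proof}

\begin{remark}
The loss of a fixed power is tied to the first moment in \eqref{bound}. Suppose that $\err$ is defined with $\|y(T)-\hat y(T)\|_2$ instead. Then \eqref{bound} remains true by independence and Minkowski's inequality, and \eqref{impulse} holds for $\|\cdot\|_2$. Restricting $\hat\Gamma$ to $s,t\le\log(1/\eps)$ gives $\tau_r\le c(1+\log(1/\eps))\eps^{1-1/(2k)}$ directly. For that error measure, Theorem \ref{thm:upper} therefore holds with every $\theta<1$.
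\end{remark}

\subsection{Reduced models that satisfy the optimality conditions}

We next ask by how much \eqref{bound} can overestimate the error of a ROM computed by IRKA. Let $\hat P$ be the reachability Gramian of a stable ROM and $P_2=\E\int_0^\infty\Phi B\hat B^T\hat\Phi^Tdt$. The first optimality condition in \cite[Theorem 2.4]{RF} is $\hat C\hat P=CP_2$. Multiplying it by $\hat C^T$ gives
\begin{equation}\label{orth}
\langle H-\hat H,\hat H\rangle=0.
\end{equation}
Thus \eqref{orth} holds for every local minimizer. By \cite[Theorem 2.5]{RF}, it also holds whenever modified bilinear IRKA has converged to a stable ROM.

\begin{thm}\label{thm:reverse}
Under Assumption \ref{ass}, every stable ROM with \eqref{orth} satisfies
\[
\err(\hat\Sigma)\le\|H-\hat H\|_{\LL}\le c(p,L)\,\err(\hat\Sigma)^{\theta_\infty}.
\]
\end{thm}
\begin{proof}
We express the impulse response as a correlation, as in the fluctuation-dissipation theorem \cite{Kubo}. Let $D=H-\hat H$ and $X(s)=\E[\Phi(s)\Phi(s)^T]$. For $s\le1$, we have $X(s)\succeq e^{As}e^{A^Ts}\succeq e^{-2L}I$. For $\gamma\in\R^n$, let $z_\gamma$ be the output error caused by the adapted input
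\[
u_\gamma(s)=B^TX(s)^{-1}\Phi(s)\gamma\,1_{[0,1]}(s).
\]
We now take $\gamma$ standard Gaussian and independent of everything else, and include it in all expectations. Then $\|u_\gamma(s)\|_2^2=B^TX(s)^{-1}B\le c$ for $s\le1$. For $T\ge1$, independence gives
\begin{align*}
\E[C\Phi(T)\gamma\,z_\gamma(T)]&=\int_0^1\E\big[D(T,s)\,C\Phi(T,s)\Phi(s)\Phi(s)^TX(s)^{-1}B\big]ds\\
&=\int_{T-1}^T\E[D(t)H(t)]dt.
\end{align*}
Applying the definition of $\err$ for each fixed $\gamma$ yields $\|z_\gamma(T)\|_1\le c\,\err(\hat\Sigma)$. Furthermore,
\[
\|z_\gamma(T)\|_2\le\int_0^1\|D(T,s)\|_2\|u_\gamma(s)\|_2ds\le c\|D\|_{\LL},\qquad\|C\Phi(T)\gamma\|_p\le ce^{-T},
\]
where the last estimate holds because $C\Phi(T)\gamma$ is conditionally Gaussian with variance $\|C\Phi(T)\|^2$. We use H\"older's inequality in the form $\E|Yz|\le\|Y\|_p\|z\|_1^{1-2/p}\|z\|_2^{2/p}$ and sum over $T=1,2,\ldots$. With \eqref{orth}, we find
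\[
\|D\|_{\LL}^2=\langle D,H\rangle\le c\,\err(\hat\Sigma)^{1-2/p}\|D\|_{\LL}^{2/p}.
\]
The claim follows, since $(1-2/p)/(2-2/p)=\theta_\infty$.
\end{proof}

\section{Lower bounds for systems with Wiener noise}\label{sec:lower}

From now on, the noise consists of two independent standard Wiener processes $w_1,w_2$. We connect many copies of one fixed system, called a cell, which responds to a rare event.

Let us first describe the idea. Passing through a cell preserves the $L^2$-norm of a signal. It multiplies the $L^p$-norm by about $1/\rho$ and the $L^1$-norm by about $\rho^q$, where $\rho$ is small. A chain of about $\ell k$ cells must therefore be scaled by $\rho^{\ell k}$ to meet Assumption \ref{ass}. A cycle of only $k$ cells can imitate the chain in the manner of a Pad\'e approximant. Its first spurious term has passed through about $(\ell+1)k$ cells. In $L^2$, this term is comparable with the signal. In $L^1$, it is smaller by the factor $\rho^{q(\ell+1)k}$.

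\subsection{A cell that responds to a rare event}

A cell is a system $(A_0,N_0,B_0,C_0)$ of some order $n_0$ that is driven by $w_1$ alone. Let $\Psi_0$ be its fundamental solution. Cells are coupled through $w_2$, which leads to
\[
d\Psi_j=A_0\Psi_jdt+N_0\Psi_jdw_1+B_0C_0\Psi_{j-1}dw_2,\quad\Psi_j(0)=0,\qquad j\ge1.
\]
We set $F_j=C_0\Psi_jB_0$ for $j\ge0$.

\begin{lem}\label{lem:cell}
Let $2<p<\infty$ and $0<q'<q$. There exist $\rho\in(0,1)$, $c_0>0$ and a stable cell such that
\begin{enumerate}
\item[(i)] its Gramians are positive definite, $-2$ is the only eigenvalue of $A_0$, and $\|F_0\|_{\LL}=1$;
\item[(ii)] $\|\Psi_j(t)\|_p\le c_0(2\rho)^{-j}e^{-t}$ for all $j\ge0$ and $t\ge0$;
\item[(iii)] $\big(\int_0^\infty\|F_j(t)\|_1^2dt\big)^{1/2}\le\rho^{q'j}$ for all $j\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:cell}.
\end{proof}

The norm in (iii) bounds the output error. Indeed, $u(s)$ is independent of $H(T,s)-\hat H(T,s)$, so that
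\begin{equation}\label{first}
\err(\hat\Sigma)\le\Big(\int_0^\infty\|H(t)-\hat H(t)\|_1^2dt\Big)^{1/2}.
\end{equation}

Second moments can be computed exactly. For any matrix $X$, Ito's formula shows that $X_{ij}=\E[\Psi_iX\Psi_j^T]$ solves
\[
\dot X_{ij}=A_0X_{ij}+X_{ij}A_0^T+N_0X_{ij}N_0^T+(C_0X_{i-1,j-1}C_0^T)B_0B_0^T,
\]
where $\Psi_{-1}=0$. By induction, $X_{ij}=0$ for $i\ne j$. Hence the entries of $\Psi_i(t)$ are orthogonal to those of $\Psi_j(t)$. We also have $\E\Psi_j(t)=0$ for $j\ge1$.

For $\alpha\ge0$, let $P_\alpha,Q_\alpha$ be the Gramians of the cell with $A_0$ replaced by $A_0-\alpha I$, and let $\varphi_\alpha=\|e^{-\alpha\cdot}F_0\|_{\LL}^2=C_0P_\alpha C_0^T=B_0^TQ_\alpha B_0$. Integrating the equation for $X_{jj}$ against $e^{-2\alpha t}$ gives, inductively,
\begin{equation}\label{second}
\E\int_0^\infty e^{-2\alpha t}\Psi_jvv^T\Psi_j^Tdt=\varphi_\alpha^{j-1}(v^TQ_\alpha v)P_\alpha,\qquad j\ge1,\ v\in\R^{n_0}.
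\end{equation}
In particular, the $F_j$ are orthonormal in $\LL$.

Now let $Z$ be a square matrix with spectral radius less than one. The \emph{network} with coupling $Z$ has the coefficients
\[
A=I\otimes A_0,\qquad N_1=I\otimes N_0,\qquad N_2=Z\otimes B_0C_0,\qquad B=e_0\otimes B_0,
\]
where indices start at zero. Its fundamental solution is $\sum_{j\ge0}Z^j\otimes\Psi_j$, because this series converges in $\LL$ by \eqref{second} and solves the defining integral equation. Since it lies in $\LL$, the network is stable. For a row vector $v$, the output matrix $v\otimes C_0$ gives the impulse response $\sum_j(vZ^je_0)F_j$.

\subsection{Chains and cycles of cells}

The next theorem is our main result. Part (b) covers near-minimizers, so it does not depend on whether the infimum $d_{\ell r}$ is attained.

\begin{thm}\label{thm:lower}
Let $2<p<\infty$, $\ell\in\mathbb N$ and $\theta>\theta_\ell$. There are a constant $L$, positive numbers $\beta_k\to0$, orders $r_k$ and systems $\Sigma_k$ driven by $w_1,w_2$ that satisfy Assumption \ref{ass} and $\|N_1\|,\|N_2\|\le L$, such that the following holds for all large $k$.
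\begin{enumerate}
\item[(a)] $\Sigma_k$ has a stable ROM of order at most $r_k$ with $\err(\hat\Sigma)\le\beta_k^{1/\theta}$.
\item[(b)] Every stable ROM of order at most $\ell r_k$ whose $\LL$-error is equal or sufficiently close to $d_{\ell r_k}$ has $\err(\hat\Sigma)\ge\beta_k$. In particular, $d_{\ell r_k}\ge\beta_k\ge\eps_{r_k}^\theta$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $q'\in(0,q)$ with $1+q'(1+1/\ell)>1/\theta$ and fix the cell from Lemma \ref{lem:cell}. Below, $c$ and $c_1$ are positive constants that depend only on the cell and on $\ell$. For $k\ge\ell$, set
\[
J=\ell(k+1),\qquad r=r_k=(k+1)n_0,\qquad a=\rho^J,\qquad
h_j=\begin{cases}2^{-i},&j=\ell-1+ik,\ i\ge0,\\0,&\text{otherwise.}\end{cases}
\]

\emph{The full system.} Let $S$ be the $J\times J$ shift, that is, $Se_j=e_{j+1}$ and $Se_{J-1}=0$. We take the network with coupling $\rho S$ and output matrix $(a\rho^{-j}h_j)_{j<J}\otimes C_0$. We append a scalar state with $\dot z=-3z+u$ and add $sz$ to the output, where $s\in[0,a]$ will be chosen later. The resulting system has order $Jn_0+1=\ell r+1$ and impulse response
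\[
H_s=a\sum_{j<J}h_jF_j+sF_*,\qquad F_*(t):=e^{-3t}.
\]
Since $a\rho^{-j}\le1$ for $j<J$ and $\sum_jh_j=2$, all coefficients are bounded uniformly in $k$ and $s$. By Lemma \ref{lem:cell} (ii),
\[
\|\Phi(t)\|_p\le e^{-3t}+\sum_j\rho^j\|\Psi_j(t)\|_p\le(1+2c_0)e^{-t}.
\]
This provides $L$.

\emph{An accurate ROM.} Let $Z$ be the $k\times k$ matrix with $Ze_j=e_{j+1}$ for $j<k-1$ and $Ze_{k-1}=\frac12e_0$. Its spectral radius is $2^{-1/k}$, and $e_{\ell-1}^TZ^je_0=h_j$ for all $j\ge0$. We take the network with coupling $Z$ and output matrix $ae_{\ell-1}^T\otimes C_0$, and append $z$ as above. This ROM is stable and has order $kn_0+1\le r$. Its impulse response is $H_s+a\sum_{j\ge J}h_jF_j$. All nonzero terms of the last sum have $j\ge(\ell+1)k$, and $\sum_{j\ge J}h_j\le1$. By \eqref{first} and Lemma \ref{lem:cell} (iii),
\begin{equation}\label{good}
\err(\hat\Sigma)\le\rho^{J+q'(\ell+1)k}\qquad\text{for every }s.
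\end{equation}

\emph{No state can be removed cheaply in $\LL$.} Let $f(s)$ be the value of $d_{\ell r}^2$ for $H_s$. Clearly, $f(0)=0$. We claim that
\begin{equation}\label{gap}
f(a)\ge c_1a^2/J.
\end{equation}
To prove this, we realize $H_a$ with coupling $S$ and output matrix $(ah_j)_{j<J}\otimes C_0$, and we estimate its Gramians with the weight $e^{-2\alpha t}$, $\alpha=1/J$. Jensen's inequality gives
\[
\varphi_\alpha^j\ge\exp\Big(-2\int_0^\infty t\,\E F_0(t)^2dt\Big)>0,\qquad0\le j\le J.
\]
The function $F_*$ and the components of $\Psi_0B_0$ are linearly independent in $\LL$. Indeed, taking expectations in a linear relation shows that the coefficient of $F_*$ vanishes, since $-3$ is not an eigenvalue of $A_0$. The other coefficients then vanish by Lemma \ref{lem:cell} (i). The same holds for $F_*$ and the components of $C_0\Psi_0$. The two corresponding weighted Gram matrices are therefore bounded below by $cI$, uniformly for $\alpha\le1$.

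By orthogonality and \eqref{second}, the weighted reachability Gramian is block diagonal. Its blocks are the first of these Gram matrices and $\varphi_\alpha^jP_\alpha$, $1\le j<J$. Hence it is at least $cI$.

An initial state $(z,v_0,\ldots,v_{J-1})$ produces the output
\[
a\Big(zF_*+\sum_{i<J}C_0\Psi_i\tilde v_i\Big),\qquad\tilde v_i=\sum_{j<J-i}h_{i+j}v_j.
\]
Again by orthogonality and \eqref{second}, its weighted energy is at least $ca^2(z^2+\sum_i\|\tilde v_i\|^2)$. If we reverse the rows of the matrix $(h_{i+j}1_{\{i+j<J\}})_{i,j<J}$, we obtain
\[
2^{-\ell}\sum_{i=0}^\ell(2S^k)^i=2^{-\ell}(I-2S^k)^{-1},
\]
where we used $(\ell+1)k\ge J$. Its inverse has norm at most $3\cdot2^\ell$. Thus the weighted observability Gramian is at least $ca^2I$.

Now consider the operator on $L^2((0,\infty)\times\Omega)$ with kernel $e^{-\alpha(t+t')}C\Phi(t')(\omega')\Phi(t)(\omega)B$. By the two Gramian bounds, it has $\ell r+1$ singular values of size at least $ca$. For a stable ROM of order at most $\ell r$, the corresponding operator has rank at most $\ell r$. The squared Hilbert--Schmidt distance between the two therefore satisfies
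\[
c^2a^2\le\int_0^\infty te^{-2t/J}\,\E|H_a(t)-\hat H(t)|^2dt\le J\|H_a-\hat H\|_{\LL}^2.
\]
This proves \eqref{gap}.

\emph{The choice of $s$.} Set $\beta=\beta_k=c_1a/(4J)$ and divide $[0,a]$ into intervals of equal length $\Delta\le\beta$. By \eqref{gap} and $f(0)=0$, one of them, say $[s,s+\Delta]$, satisfies
\[
f(s+\Delta)-f(s)\ge4\beta\Delta.
\]
We let $\Sigma_k$ be the full system with this $s$. Consider any stable ROM of order at most $\ell r$ for which $D=H_s-\hat H$ satisfies $\|D\|_{\LL}^2\le f(s)+\beta\Delta$. Since $\|F_*\|_{\LL}\le1$,
\[
f(s+\Delta)\le\|D+\Delta F_*\|_{\LL}^2\le f(s)+2\beta\Delta+2\Delta\langle D,F_*\rangle.
\]
Hence $\langle D,F_*\rangle\ge\beta$. The deterministic input $u(t)=F_*(T-t)$ has $\|u\|_{L^2_T}\le1$ and gives
\[
\E[y(T)-\hat y(T)]=\int_0^T\E[D(t)]F_*(t)dt\longrightarrow\langle D,F_*\rangle\qquad(T\to\infty).
\]
So $\err(\hat\Sigma)\ge\beta$. Applying this and \eqref{bound} to a minimizing sequence yields $d_{\ell r}\ge\beta$.

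Finally,
\[
\frac{\log\rho^{J+q'(\ell+1)k}}{\log\beta_k}\longrightarrow1+q'\Big(1+\frac1\ell\Big)>\frac1\theta\qquad(k\to\infty).
\]
Thus \eqref{good} implies (a) for large $k$, which also completes (b).
\end{proof}

Applying the theorem with an exponent between $\theta_\ell$ and $\theta$ shows that Theorem \ref{thm:upper} is false for every $\theta>\theta_\ell$. One might hope that some other stationary point has a much smaller output error than the global minimizer. On the same systems, however, all stationary points lose a power.

\begin{cor}\label{cor:irka}
Let $\theta_\ell<\theta<\theta_\infty$ and consider the systems of Theorem \ref{thm:lower} for large $k$. Every stable ROM of order at most $\ell r_k$ that satisfies \eqref{orth} has
\[
\err(\hat\Sigma)\ge c\,\beta_k^{1/\theta_\infty}\ge c\,\eps_{r_k}^{\theta/\theta_\infty},
\]
with $c>0$ independent of $k$. In particular, $\err(\hat\Sigma)/\eps_{r_k}\to\infty$ uniformly over these ROMs.
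\end{cor}
\begin{proof}
We have $\|H-\hat H\|_{\LL}\ge d_{\ell r_k}\ge\beta_k$. Now use Theorem \ref{thm:reverse} and $\eps_{r_k}\le\beta_k^{1/\theta}$.
\end{proof}

For $\ell=1$, we have $\theta_1=\frac{p-2}{3p-2}<\frac13$ and $\theta_1/\theta_\infty=\frac{2p-2}{3p-2}<\frac23$. Choosing $\theta$ close to $\theta_1$ and $\eps=\beta_k^{1/\theta}$ gives the statements at the end of the introduction. The same cell shows that Theorem \ref{thm:reverse} is sharp.

\begin{prop}
Let $2<p<\infty$ and $\theta>\theta_\infty$. For some $L$, there is a sequence of systems driven by $w_1,w_2$ that satisfy Assumption \ref{ass} and have stable ROMs of order one with the following properties. The ROMs are stationary points of $\|H-\hat H\|_{\LL}^2$, and $\|H-\hat H\|_{\LL}/\err(\hat\Sigma)^\theta\to\infty$.
\end{prop}
\begin{proof}
Choose $q'\in(0,q)$ with $(1+q')\theta>1$. As above, a chain of $k+1$ cells with coupling $\rho S$, together with the state $z$, realizes $H=\rho^kF_k+F_*$ with a uniform $L$. Let $\hat H=F_*$. The derivatives of $\hat H$ with respect to the reduced coefficients are deterministic or equal to $e^{-3t}w_i(t)$. Conditionally on $w_1$, the variable $F_k(t)$ is a $k$-fold Wiener integral with respect to $w_2$. For $k\ge2$, it is therefore orthogonal to these derivatives, and the ROM is stationary. We have $\|H-\hat H\|_{\LL}=\rho^k$, while $\err(\hat\Sigma)\le\rho^{(1+q')k}$ by \eqref{first}.
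\end{proof}

\begin{remark}
The examples satisfy $\E\|\Phi(t)\|^2\le L^2e^{-2t}$, and $\theta_\ell,\theta_\infty\to0$ as $p\downarrow2$. Hence Theorems \ref{thm:upper} and \ref{thm:reverse} hold with no positive exponent independent of $L$ if Assumption \ref{ass} is required only for $p=2$. This is the type of stability assumed in \cite{RF}.
\end{remark}

\section{Conclusions}

We have compared $\LL$-optimal reduced models with the models that minimize the expected absolute output error. For single-input single-output systems under Assumption \ref{ass}, minimizing the bound \eqref{bound} with $\ell$-fold oversampling retains asymptotically at least the fraction $\theta_\ell$ of the attainable digits. No larger fraction is valid for all $L$, even with Wiener noise. For stable models satisfying the optimality conditions, the bound can be reversed with the sharp exponent $\theta_\infty$. A method that is quasi-optimal for this output error on all of these classes must therefore be allowed to return models other than stable stationary points of the bound.

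Our results are worst-case statements. We have not settled the endpoint $\theta=\theta_\ell$ in Theorem \ref{thm:upper}, nor the best exponent for one fixed $L$. The constants in the upper bounds depend on $\|A\|$, so they are not uniform under refinement of a spatial discretization.

\appendix

\section{Proof of Lemma \ref{lem:trunc}}\label{app:trunc}

Write $\|v\|_Q^2=v^TQv$. Applying $P^{1/2}$ to an orthonormal eigenbasis of $P^{1/2}QP^{1/2}$, we obtain vectors with
\[
P=\sum_{j=1}^nv_jv_j^T,\qquad v_i^TQv_j=\sigma_j^2\delta_{ij}.
\]
The second equation in \eqref{lyap} gives
\begin{equation}\label{diss}
(Cv_j)^2+\sum_i\|N_iv_j\|_Q^2\le2\sigma_j\|Av_j\|_Q.
\end{equation}
We first show that
\begin{equation}\label{bt}
d_r^2\le6\sum_{j>r}\sigma_j\|Av_j\|_Q.
\end{equation}
If all $\sigma_j$ vanish, then $\|H\|_{\LL}^2=\sum_j(Cv_j)^2=0$. Otherwise, decreasing $r$ if necessary, we may assume $\sigma_r>0$. Set $V=[v_1,\ldots,v_r]$, $Y=V^TQV$ and $W=QVY^{-1}$. Then
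\[
W^TV=I,\qquad W^Tv_j=0\ \ (j>r),\qquad PW=V,\qquad P\succeq VV^T,\qquad Q\succeq WYW^T.
\]
For $\alpha>0$, define
\[
\hat A=W^TAV-\alpha I,\qquad\hat N_i=W^TN_iV,\qquad\hat B=W^TB,\qquad\hat C=CV.
\]
Compressing the equations \eqref{lyap} with $W$ and $V$, respectively, yields
\[
\hat A+\hat A^T+\sum_i\hat N_i\hat N_i^T\preceq-\hat B\hat B^T-2\alpha I,\qquad
\hat A^TY+Y\hat A+\sum_i\hat N_i^TY\hat N_i\preceq-\hat C^T\hat C.
\]
A system is stable if its generalized Lyapunov operator maps some positive definite matrix to a negative definite one, and then the negative inverse of that operator is monotone \cite{Damm}. So the ROM is stable, with $\hat P\preceq I$ and $\hat Q\preceq Y$. In particular, $\|\hat H\|_{\LL}^2\le\sum_{j\le r}(Cv_j)^2$.

The mixed Gramian $Q_2=\E\int_0^\infty\hat\Phi^T\hat C^TC\Phi\,dt$ solves
\[
\hat A^TQ_2+Q_2A+\sum_i\hat N_i^TQ_2N_i=-\hat C^TC.
\]
Since $W\hat QW^T\preceq Q$, the Cauchy--Schwarz inequality gives $|v^TWQ_2v'|\le\|v\|_Q\|v'\|_Q$. Inserting the first equation of \eqref{lyap} into $\langle H,\hat H\rangle=\trace(WQ_2BB^T)$, we get $\langle H,\hat H\rangle=-\sum_jt_j$, where
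\[
t_j=v_j^TWQ_2Av_j+(Av_j)^TWQ_2v_j+\sum_i(N_iv_j)^TWQ_2N_iv_j.
\]
For $j\le r$, the equation for $Q_2$ shows that
\[
t_j=-(Cv_j)^2+\alpha v_j^TWQ_2v_j\le-(Cv_j)^2+\alpha\sigma_j^2.
\]
For $j>r$, the first term of $t_j$ vanishes, so $t_j\le\sigma_j\|Av_j\|_Q+\sum_i\|N_iv_j\|_Q^2$. With \eqref{diss}, we conclude that
\[
\|H-\hat H\|_{\LL}^2\le\sum_{j>r}\big((Cv_j)^2+2t_j\big)+2\alpha\tau_0^2\le6\sum_{j>r}\sigma_j\|Av_j\|_Q+2\alpha\tau_0^2.
\]
Letting $\alpha\to0$ proves \eqref{bt}.

It remains to estimate $\|Av\|_Q$, which we do by a Landau--Kolmogorov type argument. Since $A^TQ+QA\preceq0$, we have $\|e^{At}v\|_Q\le\|v\|_Q$ for $t\ge0$. Fix $k\in\mathbb N$ and numbers $a_0,\ldots,a_k$ with $\sum_ia_ig(i)=g'(0)$ for all polynomials $g$ of degree at most $k$. Taylor's formula gives $\|hA-\sum_ia_ie^{ihA}\|\le ch^{k+1}$ for $0<h\le1$, and hence
\[
\|Av\|_Q\le c\big(h^{-1}\|v\|_Q+h^k\|v\|\big).
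\]
As $\sum_j\|v_j\|^2=\trace P\le L^4$, inequality \eqref{bt} becomes $d_r^2\le c(h^{-1}\tau_r^2+h^k\tau_r)$. This settles the case $\tau_r=0$. For $0<\tau_r\le1$, we take $h=\tau_r^{1/(k+1)}$ with $k$ so large that $1-\frac1{2k+2}\ge\vartheta$. For $\tau_r>1$, we use $d_r\le\|H\|_{\LL}\le L^3$.\qed

\section{Proof of Lemma \ref{lem:cell}}\label{app:cell}

\emph{Series connections.} If the output of a system with impulse response $K_1$ is the input of one with impulse response $K_2$, the combined response is $(K_2*K_1)(t)=\int_0^tK_2(t,s)K_1(s)ds$. By independence and Minkowski's inequality,
\begin{equation}\label{young}
\|(K_2*K_1)(t)\|_\nu\le\int_0^t\|K_2(t-s)\|_\nu\|K_1(s)\|_\nu ds,\qquad\nu\ge1.
\end{equation}
We write $|K|_\nu=\int_0^\infty e^t\|K(t)\|_\nu dt$ and use three impulse responses,
\[
U(t)=e^{-2t},\qquad\tilde U(t)=e^{-2t}w_2(t),\qquad G(t)=e^{-2t}g(t,w_1(t)),
\]
where $g$ is a polynomial. Note that $|U|_\nu=1$, $|\tilde U|_1\le1$ and $|\tilde U|_p\le\sqrt p$.

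\emph{The polynomial.} We find $g$ and $\rho\in(0,1)$ with
\begin{equation}\label{gate}
\|U*G*U\|_{\LL}=1,\qquad\sqrt p\,|G|_p\le(2\rho)^{-1},\qquad|G|_1\le\rho^{q'}.
\end{equation}
Let $\mu$ be the law of $(T,w_1(T))$, where $T$ is an independent standard exponential variable. By Jensen's inequality, $|G|_\nu\le\|g\|_{L^\nu(\mu)}$, also for non-polynomial $g$. The measure $\mu$ has an exponential moment, so polynomials are dense in $L^p(\mu)$. Indeed, if $\psi\in L^{p/(p-1)}(\mu)$ annihilates them, then the Fourier transform of $\psi\mu$ is analytic in a tube around $\R^2$ and has a vanishing Taylor series at zero.

For large $\zeta$, set $\delta=e^{-\zeta^2/2}$. Let $g_0$ be the indicator function of $[0,1]\times[\zeta,\infty)$, a set of $\mu$-measure at most $\delta$, and let $G_0(t)=e^{-2t}g_0(t,w_1(t))$. Choose a polynomial $g$ with $\|g-g_0\|_{L^p(\mu)}\le\delta$. Using \eqref{young} and Young's inequality for the last estimate, we have
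\[
|G|_1\le2\delta,\qquad|G|_p\le2\delta^{1/p},\qquad\|U*(G-G_0)*U\|_{\LL}\le\delta.
\]
Moreover,
\[
(U*G_0*U)(t)=e^{-2t}\iint_{0<s<s'<t}g_0\big(s'-s,w_1(s')-w_1(s)\big)ds\,ds'.
\]
For fixed $\kappa\in(0,1/4)$, consider the three independent events
\[
\sup_{s\in[0,\kappa]}|w_1(s)-w_1(\kappa)|\le1,\qquad\sup_{s'\in[1-\kappa,1]}|w_1(s')-w_1(1-\kappa)|\le1,
\]
\[
w_1(1-\kappa)-w_1(\kappa)\ge\zeta+2.
\]
Their intersection has probability $\delta^{1/(1-2\kappa)+o(1)}$ as $\zeta\to\infty$. On it, $(U*G_0*U)(t)\ge\kappa^2e^{-2t}$ for $t\ge1$. Since $\kappa$ is arbitrary, for every $\varsigma\in(0,1/4)$ we have $\|U*G*U\|_{\LL}\ge\delta^{1/2+\varsigma}$ once $\zeta$ is large. After dividing $g$ by this norm,
\[
|G|_1\le2\delta^{1/2-\varsigma},\qquad|G|_p\le2\delta^{1/p-1/2-\varsigma}.
\]
Because $q(\frac12-\frac1p)=\frac12$, we can fix $\varsigma$ with $q'(\frac12-\frac1p+2\varsigma)<\frac12-\varsigma$. Then $\rho=\delta^{1/2-1/p+2\varsigma}$ satisfies \eqref{gate} for large $\zeta$. From here on, $g$ is fixed, and constants may depend on it.

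\emph{A realization.} By Ito's formula, the vector of monomials $t^iw_1(t)^j$, $i+j\le\deg g$, solves a linear equation with a nilpotent drift matrix. Its fundamental solution represents the translation of polynomials by $(t,w_1(t))$ and thus has polynomial entries. Subtracting $2I$ from the drift gives a realization of $G$. We take as the cell the series connection of $U$, $G$ and $U$. Its drift matrix has only the eigenvalue $-2$, and $F_0=U*G*U$.

In a chain of such cells with unit coupling, the last state $z$ of one cell and the first state $z'$ of the next satisfy
\[
dz=(-2z+v)dt,\qquad dz'=-2z'dt+z\,dw_2,
\]
where $v$ is the output of the preceding block $G$. This pair realizes $\tilde U$. The chain is therefore a series connection of blocks $U,G,\tilde U,G,\ldots,\tilde U,G,U$, and
\[
F_j=U*G*\tilde U*G*\cdots*\tilde U*G*U,
\]
with $j+1$ factors $G$. Now \eqref{young}, Young's inequality and \eqref{gate} give (iii).

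The fundamental solution of each single block has $L^p$-norm $O(e^{-3t/2})$. A nonzero entry of $\Psi_j$ is either an entry of such a fundamental solution or a convolution. In the latter case, the two outer factors have $L^p$-norm $O(e^{-3t/2})$. The inner factors alternate between $G$ and $\tilde U$, and the number of each differs from $j$ by at most two. Thus \eqref{young} yields $e^t\|\Psi_j(t)\|_p\le c_0(\sqrt p\,|G|_p)^j$. By \eqref{gate}, this gives (ii), and in particular the cell is stable.

\emph{Minimality.} Let $\mathcal R$ be the smallest subspace that contains $B_0$ and is invariant under $A_0$ and $N_0$. Let $\mathcal N$ be the largest subspace of $\ker C_0$ that is invariant under $A_0$ and $N_0$. These are the range of the reachability Gramian and the kernel of the observability Gramian. Both are also invariant under $B_0C_0$. Hence $A_0$, $N_0$ and $B_0C_0$ are simultaneously block triangular with respect to $\mathcal R\cap\mathcal N\subset\mathcal R$.

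We compress the cell to the orthogonal complement of $\mathcal R\cap\mathcal N$ in $\mathcal R$. This replaces each $\Psi_j$ by its orthogonal compression, leaves each $F_j$ unchanged, and creates no new eigenvalue of $A_0$. So (ii) and (iii) persist. The compressed cell is reachable and observable, which gives (i).\qed

\end{document}
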